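# Horizon-Independent Generalization in Client-Level DP-FL: Sharp Thresholds at 1/6 and 1/4

Claude

*Autonomous unpublished manuscript*

## Abstract

Client-level differentially private federated learning (DP-FL) adds Gaussian noise to the global model in every round. With a fixed noise level and a learning rate decaying as $t^{-a}$, existing generalization bounds for bounded smooth losses are independent of the horizon $T$ only when $a>1/2$. We determine how much decay the final model actually needs. For $0<a<1/4$, in any dimension $d$ at least four times the number of training samples, its worst-case unseen-client and within-client gaps are both of order
$$\min\{1,\ T^{-a}+T^{-2a}\sqrt{\min\{d,T\}}+T^{1/2-3a}\}$$
up to logarithms. The critical exponent is therefore $1/6$ in fixed dimension, and it rises to $1/4$ as $d$ grows from $T^{2/3}$ to $T$. Below it, either gap can reach one eighth of the loss range, however many clients there are. Above it, the final model becomes statistically indistinguishable from the accumulated privacy noise.

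## 1 Introduction

Client-level DP-FL clips the updates of the selected clients, averages them, and adds Gaussian noise (McMahan et al., 2018). The resulting model must generalize both to new samples of the training clients and to new clients. Anonymous (2026) bounds these two gaps for bounded smooth losses. For a fixed noise level and learning rates $\eta_t=\eta_0(t+1)^{-a}$, their total variation (TV) bound is independent of the horizon when $a>1$, and their KL bound when $a>1/2$.

These exponents come from summing a divergence over rounds, so they describe the whole trajectory. The generalization gap depends only on the final model. This raises a question: *at which decay exponent does long training actually stop causing overfitting?*

The answer rests on a cancellation. Noise spreads the model over a growing region, on which the gradient of a bounded loss averages to almost zero. A lasting drift must come from correlations between the position and the gradient. In fixed dimension these cancel at order $\eta^2$ and survive at order $\eta^3$, so the data compete with the noise when $T\eta^3\approx\sqrt T$. In high dimension the norm of the noise acts as a clock. A static loss can then behave like a travelling wave, which restores a drift of order $\eta^2$.

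We prove that these two effects determine the threshold. Our contributions are:

- We bound the divergence between the final model and pure noise. Up to logarithms, this replaces the usual factor $\eta\sqrt T$ in generalization bounds by $\eta+\eta^2\sqrt{\min\{d,T\}}+\eta^3\sqrt T$. No convexity, regularization, projection or third derivative is needed.
- We prove matching lower bounds at both generalization levels, for every number of local steps, batch size and participation ratio.
- We obtain the critical exponent $\max\{1/6,\min\{\gamma,1\}/4\}$ for $d\asymp T^\gamma$. Above it, and in particular for all $a>1/2$, the final model asymptotically forgets its data.

## 2 Related Work

**Generalization in Federated Learning.** The two levels of generalization were separated by Yuan et al. (2022) and analyzed by Hu et al. (2023), Wang et al. (2025) and Filatrella et al. (2026). The closest work is Anonymous (2026), whose algorithm, gaps and learning-rate schedule we adopt. Charles & Rush (2021) show that several local steps need not form a gradient field. Their expected second-order term is nevertheless a gradient, by a symmetrization argument of Nichol et al. (2018). Lemma 2 extends this observation to losses whose Hessians need not be continuous.

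**Generalization of Noisy Iterative Algorithms.** For non-convex losses without confinement, the bounds of Pensia et al. (2018), Mou et al. (2018) and Li et al. (2020) scale as $(\sum_t\eta_t^2)^{1/2}$ at a fixed noise level. Time-uniform bounds use dissipativity or isoperimetry (Farghly & Rebeschini, 2021; Futami & Fujisawa, 2023; Dadi & Cevher, 2025), or a Gibbs-type stationary distribution (Harel et al., 2025). We assume none of these. Annamalai (2024) shows that, without restrictions on the loss, the last iterate can leak as much as the trajectory. Our results quantify how boundedness and smoothness prevent this at small learning rates.

**Noise-Induced Transport.** Our lower bounds use two mechanisms known in physics: ratchets (Reimann, 2002) and stochastic Stokes drift (Jansons & Lythe, 1998). We realize them with a static bounded loss and analyze them with the correctors of periodic homogenization (Bensoussan et al., 1978).

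## 3 Problem Formulation

**FL Setup.** There are $M$ clients, with distributions $\mathcal P_1,\dots,\mathcal P_M$ drawn independently from a meta-distribution $\Pi$. Client $i$ holds $n$ independent samples from $\mathcal P_i$. We write $\mathcal D$ for the collection of all $Mn$ samples.

**Generalization Error.** For a loss $\phi(\theta;z)$ with $\theta\in\mathbb R^d$, let $\hat\Phi$, $\Phi_{\rm part}$ and $\Phi_\Pi$ be its averages over $\mathcal D$, over $\frac1M\sum_i\mathcal P_i$, and over a sample from a fresh client. With $\theta_T$ the global model after $T$ rounds, the unseen-client and within-client gaps are
$$\mathrm{Gen_c}=\mathbb E[\Phi_\Pi(\theta_T)-\Phi_{\rm part}(\theta_T)],\qquad \mathrm{Gen_s}=\mathbb E[\Phi_{\rm part}(\theta_T)-\hat\Phi(\theta_T)].$$

**Client-Level DP-FL.** The initial model $\theta_0$ is fixed. Round $t$ selects a uniformly random set $\mathcal M_t$ of $m$ clients. Each runs $\tau$ SGD steps from $\theta_t$, with learning rate $\eta_t$ and independent uniform mini-batches of size $b$, and obtains a displacement $\Delta_i^t$. The server sets
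$$\theta_{t+1}=\theta_t+\frac1m\sum_{i\in\mathcal M_t}\Delta_i^t\min\Big\{1,\frac C{|\Delta_i^t|}\Big\}+\mathcal N(0,s^2I_d),\qquad s=\frac{\sigma C}m>0.$$
As in Corollary 1 of Anonymous (2026), the noise multiplier $\sigma$ depends on neither $t$ nor $T$.

## 4 Last-Iterate Generalization Analysis

We compare the final model with the model that the noise alone would produce.

**Definition 1 (Distance from Noise and Stability).** Let
$$\mathcal I_T=\sup_{\mathcal D}\mathrm{KL}\big(\mathrm{Law}(\theta_T\mid\mathcal D)\,\big\|\,\mathcal N(\theta_0,Ts^2I_d)\big).$$
Let $\Gamma_{\rm c}$ and $\Gamma_{\rm s}$ be the largest change of $\mathbb E[\phi(\theta_T;z)\mid\mathcal D]$, over $z$ and $\mathcal D$, when one client's dataset or one sample, respectively, is replaced.

**Assumption 1.** For every $z$, the gradient $\nabla\phi(\cdot;z)$ is $\beta$-Lipschitz.

**Assumption 2.** The loss takes values in $[0,B]$.

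These assumptions give $|\nabla\phi|\le L:=\sqrt{2\beta B}$ (Anonymous, 2026, Lemma 2). They therefore imply the variance and heterogeneity assumptions of that work. The next lemma is the standard argument of Xu & Raginsky (2017), applied at each level.

**Lemma 1 (Generalization from Distance to Noise).** *Under Assumption 2,*
$$|\mathrm{Gen_c}|\le B\sqrt{\frac{\mathcal I_T}{2M}},\qquad|\mathrm{Gen_s}|\le B\sqrt{\frac{\mathcal I_T}{2Mn}}.$$

The proof is in Appendix A. To state our bounds, put $\Lambda=\log(T+2)$ and
$$\rho(\eta,T,d)=\eta+\eta^2\sqrt{\min\{d,T\}}+\eta^3\sqrt T,\qquad \rho_T=\rho(T^{-a},T,d).$$

**Theorem 1 (Last-Iterate Bound).** *Under Assumptions 1–2, let $\eta_t\le\eta$ for all $t<T$, and set $\varepsilon=\Lambda^2\rho(\eta,T,d)$. There is a constant $K$, depending only on $(\beta,B,\tau,C,s)$, such that $\mathcal I_T\le K\varepsilon^2$. If $\varepsilon\le1$, then also*
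$$\Gamma_{\rm c}\le K\frac mM\,\varepsilon,\qquad\Gamma_{\rm s}\le K\frac{m\tau b}{Mn}\,\varepsilon.$$

The proof is in Appendix B.

**Remark 1 (Comparison with trajectory bounds).** *A bound proportional to $\eta\sqrt T$ stays bounded for about $\eta^{-2}$ rounds. Up to logarithms, Theorem 1 extends this to $\eta^{-4}$ rounds in every dimension, and to $\eta^{-6}$ rounds when $d\le\eta^{-4}$. We do not optimize the dependence on $s$, $\tau$ or $m$.*

**Theorem 2 (Learning-Rate Decay).** *Under Assumptions 1–2, let $\eta_t\le\eta_0(t+1)^{-a}$. With $K$ depending only on $(\beta,B,\tau,C,s,\eta_0,a)$,*
$$\mathcal I_T\le K\Lambda^4\cdot\begin{cases}\rho_T^2,&0\le a<1/4,\\ T^{1-4a},&1/4\le a<1/2.\end{cases}$$
*For every $a>1/4$ and all $T$, we also have $\Gamma_{\rm c}\le Km/M$ and $\Gamma_{\rm s}\le Km\tau b/(Mn)$. These two bounds hold for every $a>1/6$ if $K$ may depend on $d$.*

The proof is in Appendix C. For the converse, fix any admissible positive values of $(\beta,B,\tau,C,\sigma,M,m,n,b,\eta_0)$ and take $\eta_t=\eta_0(t+1)^{-a}$. For $\star\in\{\mathrm c,\mathrm s\}$, let $\overline{\mathrm{Gen}}_\star(T,d)$ be the supremum of $\mathrm{Gen}_\star$ over all meta-distributions and all losses satisfying Assumptions 1–2.

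**Theorem 3 (Lower Bounds at Both Levels).** *Let $0<a<1/2$ and $\star\in\{\mathrm c,\mathrm s\}$.*

1. *There are $c>0$ and $T_0$ such that $\overline{\mathrm{Gen}}_\star(T,d)\ge c\min\{1,\rho_T\}$ for all $T\ge T_0$ and $d\ge4Mn$.*
2. *If $d=d_T\ge4Mn$ and $\rho_T\to\infty$, then $\liminf_T\overline{\mathrm{Gen}}_\star(T,d_T)\ge B/8$.*
3. *If $a<1/6$, one loss in dimension $4Mn$ and one meta-distribution, both independent of $T$, give $\liminf_T\mathrm{Gen}_\star\ge B/8$.*

The proof is in Appendix D.

**Corollary 1 (Exact rate and threshold).** *Let $d\ge4Mn$, and suppress factors independent of $T$ and $d$. For $0<a<1/4$ and large $T$,*
$$\min\{1,\rho_T\}\lesssim\overline{\mathrm{Gen}}_\star(T,d)\lesssim\min\{1,\Lambda^2\rho_T\}.$$
*If $d\asymp T^\gamma$ with $\gamma\ge0$, the critical exponent is*
$$a^*=\max\Big\{\frac16,\ \frac{\min\{\gamma,1\}}4\Big\}.$$
*Both worst-case gaps tend to zero for $a>a^*$. They stay bounded away from zero for $a=a^*$, and have limit inferior at least $B/8$ for $0<a<a^*$.*

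The proof is in Appendix E.

**Remark 2 (Horizon independence through forgetting).** *For $a>a^*$ we have $\mathcal I_T\to0$. By Pinsker's inequality, the expected risk of $\theta_T$ then differs by $o(1)$ from that of a Gaussian model that never saw the data. Thus, at a fixed noise level, a polynomial schedule makes the worst-case gap vanish only by erasing what was learned. This is an asymptotic statement, and its onset can be late when $s$ is small.*

## 5 Conclusion

At a fixed noise level, the generalization threshold of client-level DP-FL is $a=1/6$ in fixed dimension and $a=1/4$ uniformly over dimensions. For $0<a<1/4$ we determined the dependence of both worst-case gaps on the horizon and the dimension, up to logarithms. The results concern the final model and do not improve the privacy of the released trajectory. The logarithmic factors, and the exact rate at which the gaps vanish for faster decay, remain open in general.

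## A Proof of Lemma 1

Suppose first that $\theta\sim\mathcal N(\theta_0,Ts^2I_d)$ is independent of the clients and their data. Given $\theta$, the difference $\Phi_\Pi(\theta)-\Phi_{\rm part}(\theta)$ is an average of $M$ independent centered variables with range $B$. By Hoeffding's lemma, its log-moment generating function is at most $\lambda^2B^2/(8M)$.

The true joint law has KL divergence at most $\mathcal I_T$ from this independent one. The Donsker–Varadhan inequality gives $\lambda\,\mathrm{Gen_c}\le\mathcal I_T+\lambda^2B^2/(8M)$ for every real $\lambda$, and we optimize over $\lambda$. For $\mathrm{Gen_s}$, condition also on the client distributions and use the $Mn$ independent samples. ∎

## B Proof of Theorem 1

In all remaining proofs we translate and rescale so that $\theta_0=0$ and $s=1$. This replaces $(\beta,\eta,C)$ by $(\beta s^2,\eta/s^2,C/s)$. In this appendix, implicit constants depend only on $(\beta,B,\tau,C)$. Tensors carry the Hilbert–Schmidt norm $|\cdot|$, and test functions $f,g$ are polynomials.

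**Gaussian preliminaries.** Let $\gamma_t=\mathcal N(0,tI_d)$, let $\|\cdot\|_t$ be the norm of complex $L^2(\gamma_t)$, and let $\langle u,f\rangle_t=\int uf\,d\gamma_t$, without conjugation. We omit clear subscripts. Define
$$P_rh=h*\gamma_r,\qquad Q_{jk}h(x)=(P_{j(k-j)/k}h)(jx/k),\qquad A_t=-\Delta+x\cdot\nabla/t.$$
The contraction $Q_{jk}:L^2(\gamma_j)\to L^2(\gamma_k)$ is the transpose of $P_{k-j}$. In the orthonormal Hermite bases, both multiply degree $p$ by $(j/k)^{p/2}$, and $A_t$ multiplies it by $p/t$. Moreover, $\|\nabla h\|_t=\|A_t^{1/2}h\|_t$ and $\|\nabla^2h\|_t\le\|A_th\|_t$.

Maximizing over $p$, separately for $j\ge k/2$ and $j<k/2$, gives for $1\le j<k\le T$
$$\|Q_{jk}A_j\|\lesssim\kappa_{jk}:=\frac1{k-j}+\frac1{\sqrt{jk}},\qquad\|\nabla Q_{jk}A_j\|\lesssim\frac{\kappa_{jk}}{\sqrt{k-j}}.\tag{1}$$
We have $\sum_{1\le j<k}\kappa_{jk}\lesssim\Lambda$. The matrix $(\kappa_{jk})_{j<k}$ also has $\ell^2$ operator norm $\lesssim\Lambda$, because its first part is a convolution and its second is dominated by a rank-one matrix.

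We use three standard facts. For bounded Lipschitz $F$, integration by parts gives
$$\langle v,\nabla F\cdot\nabla g\rangle_t=\langle vF,A_tg\rangle_t-\langle F\nabla v,\nabla g\rangle_t.\tag{2}$$
Parseval's identity and the Poincaré inequality give, pointwise,
$$\sum_{p\ge0}\frac{r^p}{p!}|\nabla^pP_rh|^2=P_r|h|^2,\qquad P_r|h|^2-|P_rh|^2\le rP_r|\nabla h|^2.\tag{3}$$
Finally, $\int|x|^2|v|^2d\gamma_t=t\int\mathrm{div}(x|v|^2)\,d\gamma_t$ and Young's inequality give
$$\||x|v\|_t^2\le2dt\|v\|_t^2+4t^2\|\nabla v\|_t^2.\tag{4}$$

**Expansion of one round.** We first show that local SGD is, on average, a gradient step up to third order.

**Lemma 2.** *Let $\psi_0,\dots,\psi_{\tau-1}$ be exchangeable mini-batch losses with mean $F$. Let $\eta\le1$, $x_0=x$ and $x_{r+1}=x_r-\eta\nabla\psi_r(x_r)$. There is a Lipschitz function $R$ such that, for almost every $x$,*
$$\mathbb E[x_\tau-x]=-\eta\tau\nabla F-\nabla R+O(\eta^3),\qquad|R|+|\nabla R|\lesssim\eta^2.$$

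*Proof.* Regard $g_r=\nabla\psi_r(x_r)$ and $h_r=\nabla\psi_r(x)$ as functions of $x$. Their norms and Lipschitz constants are $O(1)$, and $|g_r-h_r|\lesssim\eta$. With $D$ the Jacobian, the chain and product rules give, almost everywhere,
$$g_r=\nabla[\psi_r(x_r)]+\eta\sum_{q<r}(Dg_q)^\top g_r,\qquad(Dg_q)^\top g_r=\nabla(g_q\cdot h_r)-(Dh_r)^\top h_q+O(\eta).$$
By exchangeability, $\mathbb E(Dh_r)^\top h_q=\frac12\nabla\mathbb E(h_q\cdot h_r)$. The expansion therefore holds with
$$R=\eta\sum_r\mathbb E\Big[\psi_r(x_r)-\psi_r(x)+\eta\sum_{q<r}(g_q-\tfrac12h_q)\cdot h_r\Big]=O(\eta^2).$$
Comparing it with $\mathbb E[x_\tau-x]=-\eta\tau\nabla F+O(\eta^2)$ bounds $\nabla R$. ∎

Suppose $\eta\le\min\{1,C/(\tau L)\}$, so that clipping is inactive. Let $U$ be the averaged update in round $k$ started from $x$; it satisfies $|U|\le\eta\tau L$. For a test function $f$, write
$$g=P_1f,\qquad[f]_k=\|\nabla P_{1/2}f\|_{k+1/2}.$$
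The transition operator is $\mathcal K_kf(x)=\mathbb E\,g(x+U)$.

Apply the identity in (3) with $h=\nabla P_{1/2}f$ and $r=1/2$. It gives $\|\nabla g\|_k+\|\nabla^2g\|_k\lesssim[f]_k$. By Cauchy–Schwarz it also shows that, for $p\in\{1,3\}$, the terms of order at least $p$ in the Taylor series of $g(x+U)$ have total norm $\lesssim\eta^p[f]_k$. Hence $\|\mathcal K_0f-g\|_0\lesssim\eta[f]_0$. For $k\ge1$, Lemma 2 averaged over clients yields
$$\mathcal K_kf=g-\lambda_k\nabla F\cdot\nabla g-\nabla R_k\cdot\nabla g+\Sigma_k:\nabla^2g+\mathcal E_kf,\tag{5}$$
where $\lambda_k=\eta_k\tau$, $\Sigma_k=\frac12\mathbb EUU^\top$, $F$ does not depend on $k$, and
$$|F|+|\nabla F|\lesssim1,\qquad|R_k|+|\nabla R_k|+|\Sigma_k|\lesssim\eta^2,\qquad\|\mathcal E_kf\|_k\lesssim\eta^3[f]_k.\tag{6}$$

**Second-order cancellation.** The next lemma controls the interaction of the gradients in two different rounds. It is the only place where the dimension enters.

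**Lemma 3.** *Let $F$ be complex-valued with $|F|+|\nabla F|\lesssim1$, and put $\delta_k=\min\{1,\sqrt{d/k}\}$. For integers $1\le j<k$,*
$$|\langle Q_{jk}A_j(vF),\nabla F\cdot\nabla g\rangle_k|\lesssim\kappa_{jk}\,\mathcal B,$$
*where $\mathcal B=\|v\|_j\|A_kg\|_k+(\|\nabla v\|_j+\delta_k\|v\|_j)\|\nabla g\|_k$.*

*Proof.* Put $\ell=k-j$. By (2) and (1), it suffices to bound
$$S=\langle\nabla Q_{jk}A_j(vF),F\nabla g\rangle_k.$$
By (1), $|S|\lesssim\kappa_{jk}\ell^{-1/2}\|v\|\|\nabla g\|$. This is enough if $d\ge k$ or $j<k/2$, so assume that neither holds.

Choose the real time $i\in(j,k)$ at which the forward and backward variances agree: $r:=k-i=j(i-j)/i$. Put $\alpha=j/i$. Then $r\in[\ell/3,\ell/2]$, $1-\alpha\le2\ell/k$, and $Q_{ji}u(x)=P_ru(\alpha x)$. Define
$$V=Q_{ji}(vF),\quad W=P_r(F\nabla g),\quad\tilde v=Q_{ji}v,\quad\tilde g=P_rg,\quad h=P_rF.$$
The relations $Q_{jk}A_j=\frac ijQ_{ik}A_iQ_{ji}$, $\nabla Q_{ik}=\frac ikQ_{ik}\nabla$ and $\nabla A_i=(A_i+\frac1i)\nabla$ give
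$$S=\frac{i^2}{jk}\Big(\langle\nabla^2V,\nabla W\rangle_i+\frac1i\langle\nabla V,W\rangle_i\Big).$$
By (3), $\|\nabla V\|_i\lesssim\ell^{-1/2}\|v\|$. Since $\ell\le k$ and $k^{-1/2}\le\delta_k$, the second term is $O(\mathcal B/\ell)$.

For the first term, write
$$\nabla^2V(x)=\alpha^2\tilde v(x)\nabla^2h(\alpha x)+E_1(x),\qquad\nabla W(x)=\nabla h(x)\otimes\nabla\tilde g(x)+E_2(x).$$
For fixed $x$, apply the identity in (3) to $F\cdot(v-\tilde v(x))$ and to $F\cdot(\nabla g-\nabla\tilde g(x))$. Then bound $|F|$ and apply the Poincaré inequality to $v$ and $\nabla g$. This gives
$$|E_1|^2\lesssim\ell^{-1}Q_{ji}|\nabla v|^2,\qquad|E_2|^2\lesssim P_r|\nabla^2g|^2.$$
Also by (3), $\|\nabla W\|_i\lesssim\ell^{-1/2}\|\nabla g\|$, $|\nabla h|\lesssim\ell^{-1/2}$ and $|\nabla^2h|\lesssim\ell^{-1}$. Therefore
$$\langle\nabla^2V,\nabla W\rangle_i=\alpha^2\int\tilde v\,\nabla\tilde g^\top\nabla^2h(\alpha x)\nabla h(x)\,d\gamma_i+O(\mathcal B/\ell).$$
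We have $|\nabla h(x)-\nabla h(\alpha x)|\lesssim|x|/k$. By (4), replacing $\nabla h(x)$ by $\nabla h(\alpha x)$ costs $O(\mathcal B/\ell)$.

What remains is $\frac\alpha2\langle\tilde v,\nabla q\cdot\nabla\tilde g\rangle_i$, where $q(x)=\nabla h(\alpha x)\cdot\nabla h(\alpha x)$ satisfies $|q|\lesssim1/\ell$. By (2) and $\|A_i\tilde g\|_i\le2\|A_kg\|_k$, this too is $O(\mathcal B/\ell)$. ∎

**Accumulation over rounds.** We allow complex coefficients, which will be needed for stability.

**Proposition 1.** *Let linear operators $\mathcal K_k$ satisfy $\|\mathcal K_0f-P_1f\|_0\lesssim\eta[f]_0$ and (5)–(6), possibly with complex coefficients. Define $u_0=1$ and $\langle u_{k+1},f\rangle_{k+1}=\langle u_k,\mathcal K_kf\rangle_k$. There are constants $c_0,K>0$ such that $\eta\Lambda\le c_0$ implies*
$$\|u_T\|_T^2=1+\|u_T-1\|_T^2\le e^{K\varepsilon^2}.$$

*Proof.* Since $\mathcal K_k1=1$, every $u_k$ has mean one. We construct a decomposition $u_k=v_k+w_k+z_k$ with
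$$w_k=-\sum_{1\le j<k}\lambda_jQ_{jk}A_j(v_jF),\qquad z_k=\sum_{1\le j<k}Q_{jk}A_jy_j.$$
Put $S_k=\max_{0\le j\le k}\|v_j\|_j\ge1$. The functions $y_j$ are chosen inductively with $\|y_j\|\lesssim\eta^2\Lambda S_j$. By (1), this gives
$$\|w_k\|\lesssim\eta\Lambda S_k,\qquad\|z_k\|\lesssim\eta^2\Lambda^2S_k.\tag{7}$$

For $k\ge1$, (5) and (2) give $\langle v_{k+1}-Q_{k,k+1}v_k,f\rangle=\mathcal L(f)-\langle y_k,A_kg\rangle$, where
$$\mathcal L(f)=\lambda_k\langle F\nabla v_k,\nabla g\rangle-\lambda_k\langle w_k+z_k,\nabla F\cdot\nabla g\rangle+\langle u_k,\ \Sigma_k:\nabla^2g-\nabla R_k\cdot\nabla g+\mathcal E_kf\rangle.$$
Bound $\langle w_k,\nabla F\cdot\nabla g\rangle$ by Lemma 3. Bound $\langle v_k,\nabla R_k\cdot\nabla g\rangle$ by (2), and $\langle v_k,\Sigma_k:\nabla^2g\rangle$ by $\|\nabla^2g\|\le\|A_kg\|$. Bound every other term by a multiple of $[f]_k$, using Cauchy–Schwarz, (6) and (7). We obtain $|\mathcal L(f)|\le Y_k\|A_kg\|+J_k[f]_k$, with $Y_k\lesssim\eta^2\Lambda S_k$ and
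$$J_k\lesssim\eta\|\nabla v_k\|+\eta^2\sum_{1\le j<k}\kappa_{jk}\|\nabla v_j\|+(\eta^2\Lambda\delta_k+\eta^3\Lambda^2)S_k.\tag{8}$$
The bound on $Y_k$ does not use (7), so the constants do not grow in the induction.

View $\mathcal L$ as a functional of the pair $(A_kP_1f,\nabla P_{1/2}f)$ and extend it to the product space by the Hahn–Banach theorem. Its first component is represented by a function $y_k$ with $\|y_k\|\le Y_k$. For this choice,
$$|\langle v_{k+1}-Q_{k,k+1}v_k,f\rangle|\le J_k[f]_k.\tag{9}$$
Inequality (9) also holds for $k=0$, with $J_0\lesssim\eta$.

Expand (9) in the Hermite basis. The mean of $v_k$ is unchanged, so it equals one. For a basis element of degree $p\ge1$, let $\omega=p/(2k+2)$, and let $c,c',r$ be its coefficients in $v_k$, $v_{k+1}$ and $v_{k+1}-Q_{k,k+1}v_k$. Its weight in $[f]_k^2$ is at most $4\omega e^{-\omega}$, so $\sum|r|^2e^\omega/(4\omega)\le J_k^2$. By convexity,
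$$|c'|^2\le(e^{-\omega}|c|+|r|)^2\le e^{-\omega}|c|^2+\frac{|r|^2}{1-e^{-\omega}}.$$
Multiply by $1+\omega$, use $1+\omega\le e^\omega$ and $\omega(1+\omega)\le2(e^\omega-1)$, and sum. The result is
$$\|v_{k+1}\|^2+\tfrac12\|\nabla v_{k+1}\|^2\le\|v_k\|^2+8J_k^2.$$
In particular, $\nabla v_{k+1}$ is square integrable, which completes the inductive construction.

Now sum over rounds. The gradient terms in (8) contribute $O(\eta^2+\eta^4\Lambda^2)\sum_j\|\nabla v_j\|^2$, which the left side absorbs when $c_0$ is small. Hence
$$S_k^2\le1+K\eta^2+K\sum_{1\le j<k}(\eta^4\Lambda^2\delta_j^2+\eta^6\Lambda^4)S_j^2.$$
Since $\sum_{1\le j<T}\delta_j^2\lesssim\Lambda\min\{d,T\}$, Grönwall's inequality gives $\log S_T\lesssim\varepsilon^2$. Finally, by (7),
$$1+\|u_T-1\|^2\le2S_T^2-1+K\eta^2\Lambda^2S_T^2\le S_T^4(1+K\eta^2\Lambda^2).\qquad∎$$

**Distance from noise.** Decrease $c_0$ so that $c_0\le\min\{1,C/(\tau L)\}$. If $\eta\Lambda\le c_0$, then $u_T$ is the density of $\theta_T$ relative to $\gamma_T$. Jensen's inequality bounds the KL divergence by $\log\|u_T\|^2\lesssim\varepsilon^2$. If $\eta\Lambda>c_0$, the chain rule for KL gives $\mathcal I_T\le T(\eta\tau L)^2/2\lesssim T\eta^6\Lambda^4\le\varepsilon^2$.

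**Client- and sample-replacement stability.** Let $\mathcal D'$ be the modified dataset. Consider the event that a given round uses the replaced client, or the replaced sample. Its probability $\pi$ is $m/M$ in the first case and at most $m\tau b/(Mn)$ in the second.

Let $\mathcal K_k^0,\mathcal K_k^1$ be the transition operators for $\mathcal D,\mathcal D'$ conditioned on this event. The conditioning leaves each client's mini-batches exchangeable. So, when $\eta\Lambda\le c_0$, both operators satisfy the hypotheses of Proposition 1. With constants three times as large, so does
$$\mathcal K_k+\zeta(\mathcal K_k^1-\mathcal K_k^0),\qquad\zeta\in\mathbb C,\ |\zeta|\le1.$$
The resulting $u_T(\zeta)$ is a polynomial in $\zeta$, and $u_T(0),u_T(\pi)$ are the two output densities. If $\varepsilon\le1$, Proposition 1 gives $\|u_T(\zeta)-1\|\lesssim\varepsilon$ on the unit disk. The Schwarz lemma then gives $\|u_T(\pi)-u_T(0)\|\lesssim\pi\varepsilon$, which bounds the TV distance between the outputs.

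If $\eta\Lambda>c_0$ and $\varepsilon\le1$, then $\Lambda<1/c_0$, so $T\lesssim1$. Each round contributes $O(\pi\eta)$ in TV, and the same bound follows. In both cases the stability parameter is at most $B$ times the TV bound. ∎

## C Proof of Theorem 2

**Distance from noise.** Let $t=\lfloor T/2\rfloor\ge1$. Let $\mu$ be the law of $\theta_t$ given $\mathcal D$, and let $\mathcal K$ be the transition operator from round $t$ to round $T$. Theorem 1 applies from any starting point, so
$$\mathrm{KL}\big(\mathcal K(x,\cdot)\,\|\,\mathcal N(x,(T-t)I_d)\big)\le e_T:=K\Lambda^4\rho_T^2\quad\text{for all }x.$$
Fix $\lambda\in(0,1)$ and a bounded function $f$, and put $h=\lambda^{-1}\log P_{T-t}e^{\lambda f}$. Two applications of Donsker–Varadhan give
$$\int\mathcal Kf\,d\mu\le\frac{e_T}\lambda+\int h\,d\mu\le\frac{e_T}\lambda+\frac{\mathcal I_t+\log\int e^{(2-\lambda)h}d\gamma_t}{2-\lambda}.$$
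Nelson's (1973) hypercontractive inequality states that $\|P_{T-t}u\|_{L^q(\gamma_t)}\le\|u\|_{L^p(\gamma_T)}$ when $1<p\le q$ and $(q-1)t/T\le p-1$. With $p=1/\lambda$ and $q=(2-\lambda)/\lambda$, it gives
$$\log\int e^{(2-\lambda)h}d\gamma_t\le(2-\lambda)\log\int e^fd\gamma_T.$$
Taking the supremum over $f$ and $\mathcal D$,
$$\mathcal I_T\le\frac{\mathcal I_{\lfloor T/2\rfloor}}{2-\lambda}+\frac{e_T}\lambda.\tag{10}$$

Let $E_T$ be the claimed bound without the factor $K$. In both ranges of $a$ we have $e_T\lesssim E_T$. Uniformly in $d$, the ratio $E_{\lfloor T/2\rfloor}/E_T$ is at most $2^{4a}+o(1)$ in the first range and $2^{4a-1}+o(1)$ in the second. It is therefore at most some $\vartheta<2$ for $T\ge T_0(a)$. Choose $\lambda$ with $2-\lambda>\vartheta$. For $T<T_0(a)$, the chain rule gives $\mathcal I_T\lesssim1\lesssim E_T$. Induction in (10) proves $\mathcal I_T\lesssim E_T$.

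**Stability.** Split the rounds into dyadic blocks $[2^j,2^{j+1})$. On block $j$, the parameter of Theorem 1 is $\varepsilon_j\lesssim(j+1)^2\rho(2^{-aj},2^j,d)$. These numbers are summable for $a>1/6$, and summable uniformly in $d$ for $a>1/4$.

By Appendix B, a block with $\varepsilon_j\le1$ contributes $O(\pi\varepsilon_j)$ in TV from any common starting point. Each of the boundedly many other rounds contributes $O(\pi)$. The triangle inequality and data processing complete the proof. ∎

## D Proof of Theorem 3

Notation introduced here is local to this appendix. Constants may depend on all the fixed parameters and on $a$, but not on $T$ or $d$. We take $T$ large.

**Construction.** The sample space is $\{1,\dots,J\}$ with $J=2Mn$. For the unseen-client bound, each $\mathcal P_i$ is a point mass at a uniform symbol, so $\mathrm{Gen_s}=0$. For the within-client bound, each $\mathcal P_i$ is uniform, so $\mathrm{Gen_c}=0$. In both cases it suffices to bound the total gap.

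Give each symbol $z$ its own block of coordinates $(x,y)\in\mathbb R\times\mathbb R^D$, and set
$$\phi(\theta;z)=\frac B4+f(p)+\psi(x),\qquad p=x-r(y),\qquad f(p)=\frac A2\Big(\sin p+\frac12\sin2p\Big).$$
Here $\psi(x)=\frac B2\Psi(-x/w)$ with $\Psi$ the standard normal distribution function, or $\psi=0$. We use two choices of $r$:

- *Without a clock:* $D=1$ and $r(y)=y$.
- *With a clock,* used only when $\min\{d,T\}\ge T^{1-2a}$: let $D=\lfloor\min\{d,T\}/J\rfloor-1$ and $R=K_0\sqrt{DT}$, with $K_0$ a large constant. Set $r(y)=|y+Re_1|$ where this is at least $1$, and $r(y)=(1+|y+Re_1|^2)/2$ elsewhere.

Assumptions 1–2 hold when $A>0$ is a small constant and $w$ exceeds a constant $w_0$.

Fix $\mathcal D$. The blocks of unseen symbols receive only noise, so these symbols have a common expected loss. Let $\Delta(z)$ be this value minus $\mathbb E[\phi(\theta_T;z)\mid\mathcal D]$. With $\hat q$ the empirical distribution, the conditional total gap is $\sum_{z\text{ seen}}(\hat q(z)-1/J)\Delta(z)$. Every seen symbol has $\hat q(z)\ge2/J$. Hence
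$$\Delta(z)\ge\Delta_0\ge0\ \text{ for all }\mathcal D\text{ and all seen }z\quad\Longrightarrow\quad\mathrm{Gen}_\star\ge\Delta_0/2.\tag{11}$$
Fix a seen symbol $z$. There are finitely many pairs $(\mathcal D,z)$, so constants can be chosen uniformly over them.

**Drift of the periodic part.** Put $g=2f'=A(\cos p+\cos2p)$. Let $\alpha_j$ be the fraction of a client's $j$th mini-batch that equals $z$. Without a clock, or where $|y+Re_1|$ is large, the local step is exactly
$$x\leftarrow x-\eta\alpha_j\big(g(p)/2+\psi'(x)\big),\qquad r\leftarrow r+\eta\alpha_jg(p)/2.\tag{12}$$
With a clock, all clients move $y$ along the same radial line, so averaging their updates averages their changes of $r$. Let $U(p)$ be the random averaged displacement of $p$ in one round when $\psi=0$.

**Lemma 4.** *Let $\zeta\sim\mathcal N(0,2)$ be independent of $U$. There are $c,v_0,\eta_*>0$ and periodic functions $\chi_{\eta,v}$ such that, for $\eta\le\eta_*$, $0\le v\le v_0$ and all $p$,*
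$$\mathbb E\big[U(p)+\chi_{\eta,v}(p+U(p)+\zeta-v)\big]-\chi_{\eta,v}(p)\ge c(\eta^2v+\eta^3).$$
*Moreover, $|\chi|+|\partial_p\chi|+|\partial_v\chi|\lesssim\eta$ and $|\partial_\eta\chi|\lesssim1$.*

*Proof.* Write $\langle\cdot\rangle$ for the average over a period. Put $S_j=\sum_{q<j}\alpha_q$ and $V_j=\sum_{q<j}\alpha_qS_q\le S_j^2$. Iterating $p\leftarrow p-\eta\alpha_jg(p)$ shows that one client's displacement is
$$-\eta S_\tau g+\eta^2V_\tau gg'-\eta^3\sum_j\alpha_j\big(V_jgg'^2+\tfrac12S_j^2g^2g''\big)+O(\eta^4).$$
Consequently
$$\mathbb EU=-\eta\mu_1g+\eta^2\nu gg'+\eta^3U_3+O(\eta^4),\qquad\mathbb EU^2=\eta^2\mu_2g^2+O(\eta^3),$$
with constants $\nu$, $\mu_1>0$ and $\mu_2\ge\mu_1^2$. Since $\langle g^2g''\rangle=-2\langle gg'^2\rangle$, the mean $\langle U_3\rangle$ is a nonnegative multiple of $\langle gg'^2\rangle$.

The operator $G_vh(p)=\mathbb Eh(p+\zeta-v)$ multiplies $e^{ikp}$ by $e^{-k^2-ikv}$. On mean-zero trigonometric polynomials, let $\mathcal R_v=\sum_{l\ge1}G_v^l$. Take $\chi=\sum_{j=1}^3\eta^j\chi_j$, with $\chi_j=(1-G_v)^{-1}(F_j-\langle F_j\rangle)$ and $H_j=G_v\chi_j$, where
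$$F_1=-\mu_1g,\qquad F_2=\nu gg'-\mu_1gH_1',\qquad F_3=U_3+\nu gg'H_1'+\tfrac12\mu_2g^2H_1''-\mu_1gH_2'.$$
These are trigonometric polynomials with coefficients smooth in $v$, which gives the bounds on $\chi$. By Taylor expansion, the left side in the lemma equals $\eta^2\langle F_2\rangle+\eta^3\langle F_3\rangle+O(\eta^4)$.

The second-order coefficient is
$$\langle F_2\rangle=\mu_1^2\langle g\,\mathcal R_vg'\rangle=\frac{\mu_1^2A^2}2\sum_{k=1}^2\sum_{l\ge1}ke^{-lk^2}\sin(klv).$$
It vanishes at $v=0$ and has a positive derivative there.

For the third-order coefficient, take $v=0$ and put $u=\mathcal R_0g'$. The operator $\mathcal R_0$ is self-adjoint and commutes with differentiation. Thus $H_1'=-\mu_1u$ and $-\langle gH_2'\rangle=\langle uF_2\rangle$. The terms containing $\nu$ cancel, leaving
$$\langle F_3\rangle=\langle U_3\rangle+\mu_1\mu_2\langle gg'u\rangle+\mu_1^3\langle gu^2\rangle.$$
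With $\lambda_k=1/(e^{k^2}-1)\in(0,1)$, we have $u=-A(\lambda_1\sin p+2\lambda_2\sin2p)$. Direct integration gives
$$\langle gg'^2\rangle=\tfrac34A^3,\qquad\langle gg'u\rangle=\tfrac14A^3(\lambda_1+2\lambda_2),\qquad\langle gu^2\rangle=\tfrac14A^3(4\lambda_1\lambda_2-\lambda_1^2).$$
So $\langle F_3\rangle\ge\frac14\mu_1^3A^3(\lambda_1-\lambda_1^2)>0$ at $v=0$. Continuity in $v$ and a small choice of $\eta_*$ finish the proof. ∎

**Drift of the actual iterates.** Without a clock, set $v_t=0$ and let $\mathcal G_t$ be the sure event. With a clock, set
$$v_t=\frac{D-1}{2\max\{r_t,R/2\}},\qquad\mathcal G_t=\Big\{\max_{j\le t}|y_j|\le R/2\Big\}.$$
For large $K_0$ we have $v_t\le v_0$. On $\mathcal G_t$ we have $v_t\gtrsim\sqrt{(D-1)/T}$.

With a clock, the gradients move $y$ by at most $O(T^{1-a})=O(\sqrt{DT})$ in total. By Lévy's inequality and Gaussian concentration, the noise moves it by more than $3\sqrt{DT}$ with probability at most $2e^{-2D}$. Since $D\gtrsim T^{1-2a}$, a large $K_0$ gives $\Pr(\mathcal G_T^c)\le T^{-2}$.

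Choose a large constant $t_0$ after which $\eta_t\le\eta_*$ and clipping is inactive. For $t\ge t_0$, on $\mathcal G_t$,
$$x_{t+1}=x_t+\tfrac12U+e_t+\xi_t,\qquad r_{t+1}=r_t-\tfrac12U+e_t'+\xi_t'+v_t+\varrho_t.\tag{13}$$
Here $\xi_t,\xi_t'$ are the independent standard normal noises in the $x$ and $r$ directions. The terms $e_t,e_t'$ are the effect of $\psi$, and $\varrho_t$ is a remainder that vanishes without a clock. We claim that, conditionally on the past,
$$|e_t'|\le e_t\lesssim\eta_t,\qquad\mathbb E|\varrho_t|\lesssim T^{-1/2},\qquad\mathbb E|v_{t+1}-v_t|\lesssim T^{-1}.\tag{14}$$

For the first bound, consider one client and let $\omega=-\eta_t\sum_j\alpha_j\psi'(x_j)\ge0$, summed over its local iterates. By (12), including $\psi$ changes the final $x$ by $\omega+O(\eta_t\omega)$ and the final $r$ by $O(\eta_t\omega)$. Now average over clients.

For the second, write $r_{t+1}=\sqrt{X^2+Q}$, where $X=r_t+\xi_t'+O(\eta_t)$ and $Q$ is chi-squared with $D-1$ degrees of freedom. When $|\xi_t'|\le R/8$ we have $X\ge R/4$, and so
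$$|\varrho_t|\lesssim\frac{|Q-(D-1)|}R+\frac{D(1+|\xi_t'|)}{R^2}+\frac{Q^2}{R^3}.$$
This has expectation $O(T^{-1/2})$ because $D\le T$. The complementary event has probability at most $2e^{-R^2/128}$ and contributes negligibly, since always $|\varrho_t|\lesssim1+|\xi_t'|+\sqrt Q$. The third bound follows from $|v_{t+1}-v_t|\lesssim(D/R^2)|r_{t+1}-r_t|$.

Let $W_t=\sum_{j<t}\xi_j$ and $Y_t=2(x_t-W_t)+\chi_{\eta_t,v_t}(p_t)$. Define
$$I_t=U+\chi_{\eta_t,v_t}(p_t+U+\xi_t-\xi_t'-v_t)-\chi_{\eta_t,v_t}(p_t).$$
By (13) and the bounds on $\chi$, on $\mathcal G_t$,
$$Y_{t+1}-Y_t\ge I_t+(2-K\eta_t)e_t-K\eta_t\big(|\varrho_t|+|v_{t+1}-v_t|\big)-K(\eta_t-\eta_{t+1}).$$
The term containing $e_t$ is nonnegative for large $t_0$. By Lemma 4, the conditional mean of $I_t$ is at least $c(\eta_t^2v_t+\eta_t^3)$. Since $|I_t|\lesssim\eta_t$, the martingale part of $\sum_tI_t$ has variance $O(T^{1-2a})$. Summing and using (14), we obtain on $\mathcal G_T$
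$$\frac{x_T}{\sqrt T}\ge\frac{W_T}{\sqrt T}+c\rho'-Z,\qquad\rho'=T^{-2a}\sqrt{D-1}+T^{1/2-3a},\tag{15}$$
where $Z\ge0$ and $\mathbb EZ\lesssim T^{-a}$.

**Value of the periodic part.** Let $t_1=T-\lceil\log T\rceil$. For $1\le k\le4$ and $t_1\le t\le T$, put $q_t=\mathbb E\,e^{ik(p_t+(t-T)v_{t_1})}$. Equations (13)–(14) give $q_{t+1}=e^{-k^2}q_t+O(T^{-a})$. Hence
$$|\mathbb E\,e^{ikp_T}|\lesssim T^{-a}.\tag{16}$$
The same argument applies to unseen symbols, with $U=e_t=e_t'=0$. So $|\mathbb Ef(p_T)|\lesssim T^{-a}$ for every symbol.

**Parts 2 and 3.** Use the clock exactly when $\min\{d,T\}\ge T^{1-2a}$. In either case $\rho'\gtrsim\rho_T-T^{-a}$. Take $w=\sqrt T$. An unseen symbol has $\mathbb E\psi(x_T)=B/4$. Since $\Psi$ is increasing and Lipschitz, (15) and (16) give
$$\Delta(z)\ge\frac B2\Big(\Psi\big(c\rho'/\sqrt2\big)-\frac12\Big)-KT^{-a}.\tag{17}$$
If $\rho_T\to\infty$, the right side tends to $B/4$, and (11) proves Part 2.

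For $a<1/6$, use no clock and $w=w_0$, so the loss does not depend on $T$. By (15), $x_T\to+\infty$ in probability. With (16), this gives $\Delta(z)\to B/4$ and proves Part 3.

**Part 1.** Inequality (17) gives $\Delta(z)\ge c\min\{1,\rho_T\}-KT^{-a}$. This suffices unless $\min\{1,\rho_T\}\le2KT^{-a}/c$. In that case, use no clock and $\psi=0$. For $k=1,2$, Taylor expansion and (16) at time $t$ give
$$\mathbb E\sin(kp_{t+1})=e^{-k^2}\Big(\mathbb E\sin(kp_t)-\tfrac12\eta_t\mu_1kA\Big)+O(\eta_t^2).$$
Thus $\mathbb Ef(p_T)\le-cT^{-a}$ for a seen symbol, while $\mathbb Ef(p_T)=0$ for an unseen one by symmetry. By (11), $\mathrm{Gen}_\star\gtrsim T^{-a}\gtrsim\min\{1,\rho_T\}$. ∎

## E Proof of Corollary 1

The two-sided rate follows from Lemma 1, Theorem 2 and Part 1 of Theorem 3. If $d\asymp T^\gamma$, then
$$\rho_T\asymp T^{-a}+T^{\min\{\gamma,1\}/2-2a}+T^{1/2-3a}.$$
This diverges for $a<a^*$ and is of order one for $a=a^*$, so Theorem 3 gives both lower bounds.

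If $a>a^*$, choose $a'\in(a^*,a)$ with $a'<1/2$, and with $a'<1/4$ when $a^*<1/4$. Since $\eta_t\le\eta_0(t+1)^{-a'}$, Theorem 2 gives $\mathcal I_T\to0$ uniformly over losses. Lemma 1 completes the proof. ∎
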